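# The Price of Hidden Labels in Lipschitz Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately a Lipschitz model class with $M$ deterministic components can be learned from random transitions. In dimension $d\ge2$, and for $M$ below an explicit threshold, Wasserstein accuracy $\Delta$ takes $M^{2-2/(d+2)}\Delta^{-d}$ samples. Only $M\Delta^{-d}$ are needed if each transition is labeled with its component. We prove a lower bound for every $M$ and match it with a polynomial-time estimator. We also find the minimax rate for value estimation, which shows when a value bound based on Wasserstein accuracy can be improved.

## 1 Introduction

Guarantees in model-based reinforcement learning usually start from the one-step accuracy of a model. Asadi, Misra and Littman (2018) measure this accuracy by a Wasserstein error $\Delta$ and bound multi-step and value errors by multiples of it. They represent stochastic dynamics by a *Lipschitz model class*, a mixture of deterministic Lipschitz maps whose weights do not depend on the state. The data do not say which map produced a transition, so they fit the mixture by Expectation-Maximization. They leave open how small $\Delta$ can be made.

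The two extremes are understood. From $N$ samples, one deterministic Lipschitz map can be learned with error about $N^{-1/d}$ (Bauer et al., 2017). A general Wasserstein-Lipschitz kernel can be learned with error about $N^{-1/(2d)}$ (Bénézet et al., 2024). One might expect $M$ maps to cost $M$ times as many samples as one, until the general rate is reached.

We show that this is false. Many components packed along a segment can slide together like a conveyor belt, in such a way that the sample reveals the motion only at the two ends. As a result the cost is $M^{3/2}$ in the plane, and the exponent tends to $2$ as the dimension grows. The example needs no observation noise, and it works with strict contractions and known weights.

We then show that nothing worse can happen. Our estimator follows the components where they are sparse and averages them where they are crowded.

## 2 Background

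We consider a Markov reward process on $\mathcal S=[0,1]^d$, $d\ge2$, with the supremum norm. We fix any $K>0$. Positive constants $c,C$ depend only on $d$ and $K$, and in Section 6 also on the discount rate. We write $\mu\psi=\int\psi\,d\mu$, and $s_0$ is the center of $\mathcal S$.

### 2.1 Lipschitz Model Class

**Definition 1.** $\mathcal F_M$ is the set of kernels
$$T(\cdot\mid s)=\sum_{i=1}^M g_i\,\delta_{f_i(s)},$$
where $g$ is a probability vector and each component $f_i:\mathcal S\to\mathcal S$ is $K$-Lipschitz.

Components may cross and weights may vanish, so $\mathcal F_M\subset\mathcal F_{M+1}$.

### 2.2 Wasserstein Metric

We use the dual form: $W(\mu,\nu)$ is the supremum of $\mu\psi-\nu\psi$ over 1-Lipschitz $\psi$. Every $T\in\mathcal F_M$ is $K$-Lipschitz from $\mathcal S$ to this metric.

For dyadic $t\le1$, let $\Phi_t$ be the set of *tents*
$$\varphi(y)=\frac td\prod_{a=1}^d\Big(1-\frac{|y_a-x_a|}{t}\Big)_+,\qquad x\in t\mathbb Z^d\cap\mathcal S .$$
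Each is 1-Lipschitz, and at most $2^d$ of them are positive at any point. The next lemma is a form of the usual multiscale bound (see Weed and Bach, 2019). Proofs of all lemmas and claims are in the appendix.

**Lemma 1.** For dyadic $h\le1$, summing over dyadic $t$,
$$W(\mu,\nu)\le 2h+2d\sum_{h\le t\le1}\ \sum_{\varphi\in\Phi_t}|\mu\varphi-\nu\varphi| .$$

## 3 Learning a Lipschitz Model Class

The learner knows $M$ and $K$. It sees $N\ge2$ independent pairs $(S,S')$, with $S$ uniform on $\mathcal S$ and $S'\sim T(\cdot\mid S)$. It may output any kernel $\widehat T$.

**Definition 2.** The accuracy of $\widehat T$ and the minimax accuracy are
$$\Delta(\widehat T,T)=\sup_s W\big(\widehat T(\cdot\mid s),T(\cdot\mid s)\big),\qquad \Delta^*(N,M)=\inf_{\widehat T}\sup_{T\in\mathcal F_M}\mathbb E\,\Delta(\widehat T,T).$$

Put $L=\lceil\log N\rceil$, $\bar M=\min\{M,\lfloor\sqrt N\rfloor\}$, and
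$$m=\min\Big\{\bar M,\ (N/\bar M^2)^{1/(d-1)}\Big\},\qquad \rho=(\bar M/N)^{1/d}\,m^{1/(d+2)} .$$
Theorems 1 and 2 show that $\Delta^*$ equals $\rho$ up to logarithmic factors. This rate is nondecreasing in $M$, is at most $N^{-1/(2d)}$, and has three regimes. The last two coincide when $d=2$.

| Number of components | Order of $\rho$ |
|---|---|
| $M\le N^{1/(d+1)}$ | $\big(M^{2-2/(d+2)}/N\big)^{1/d}$ |
| $N^{1/(d+1)}\le M\le\sqrt N$ | $\big(M^{(d-2)(d+1)}/N^{d^2-2}\big)^{1/(d(d-1)(d+2))}$ |
| $M\ge\sqrt N$ | $N^{-1/(2d)}$ |

Our lower bounds use Assouad's method (see Tsybakov, 2009). If $\ell\le B^{-1/d}/16$, then $[0,1/4]^d$ contains $B$ cubes of side $2\ell$ with disjoint interiors. A *belt* is the segment of length $\ell$ that is parallel to the first axis and centered in one of these cubes.

**Lemma 2.** Let $T$ be the average of $B$ independent random kernels, the $b$th supported on belt $b$ and depending on a fair bit $\theta_b$. Suppose that for each $b$:

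1. The mean first coordinate of kernel $b$ at $s_0$ is larger by at least $\alpha$ in every realization with $\theta_b=1$ than in every realization with $\theta_b=0$.
2. Given the other kernels, the laws of the data under $\theta_b=0$ and $\theta_b=1$ are within $1/2$ in total variation.

Then every estimator has $\mathbb E\,\Delta(\widehat T,T)\ge\alpha/8$.

As a baseline, consider a learner that also sees the index $i$ behind each transition.

**Claim 1.** With these labels and $M\le\sqrt N$, the minimax accuracy lies between $c(M/N)^{1/d}$ and $C(ML/N)^{1/d}$.

The factor $m^{1/(d+2)}$ in $\rho$ is therefore the price of hiding the labels.

## 4 Understanding the Hidden Drift Phenomenon

We first give the intuition. A component of weight $1/M$ is seen about once in each cube of side $\tau=(M/N)^{1/d}$. Space $M$ components $\tau$ apart along a belt and perturb each one randomly at that scale, so that together they resemble a uniform density. Now shift them all by $j\tau$ over a region of radius $j\tau$. The only visible effect should be that mass $j/M$ moves from one end of the belt to the other. The region holds about $Mj^d$ samples, so the shift goes unnoticed while $Mj^d(j/M)^2\le1$, that is, while $j\le M^{1/(d+2)}$.

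The difficulty is that two nearby samples sometimes come from the same component and reveal its slope. To cancel this information we use two families of components, only one of which drifts, with the following weights.

**Lemma 3.** For each integer $Q\ge2$ there are positive numbers $u_1,\dots,u_Q,v_1,\dots,v_Q$ with total sum $1$ such that
$$\sum_a u_a^q=\sum_a v_a^q\quad(2\le q\le Q),\qquad \kappa:=\sum_a u_a-\sum_a v_a\ge\frac1{4Q^3}.$$

**Parameters.** Assume $M\le\sqrt N$ and $m\ge m_0$, where $m_0=m_0(d)$ is large. With $c_1=c_1(d)\le1/24$ small, set
$$Q=\lceil3\log m\rceil,\quad J=\Big\lfloor\frac m{9Q}\Big\rfloor,\quad B=\Big\lfloor\frac Mm\Big\rfloor,\quad j=J^{1/(d+2)},$$
$$\tau=c_1(BJ/N)^{1/d},\qquad \lambda=2^{-d-2}\min\{K,1\}\,\tau .$$
We take $m_0$ large enough that $j+2^d\le J$ and $\kappa j\ge2^{d+5}$.

We use $B$ belts of length $\ell=J\lambda$. They fit because $B\ell^d\le c_1^dM^2m^{d-1}/N\le c_1^d$. We measure position on a belt by $y\in[0,J]$, in units of $\lambda$, and write $x=(s-s_0)/\tau$. The *window* $\Omega=\{s:\|x\|\le j+2\}$ has radius at most $3c_1\rho\le1/8$, so it meets no belt.

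**Components.** Define a drift, a plateau function and random perturbations by
$$w(s)=(j-\|x\|)_+,\qquad \pi(x)=\min\{1,(2-2\|x\|)_+\},$$
$$\xi_i(s)=\sum_{z\in\mathbb Z^d,\ \|z\|\le j+1}U_{i,z}\,\pi(x-z),$$
where the $U_{i,z}$ are independent and uniform on $[0,1]$. At most $2^d$ terms are nonzero on each unit lattice cube. Hence $0\le\xi_i\le2^d$, and $\xi_i$ is $2^{d+1}$-Lipschitz in $x$. For $\epsilon\in\{0,1\}$ let
$$X^\epsilon(\cdot\mid s)=\sum_{i=-2J}^{2J-1}\delta_{\mathrm{clip}(i+\epsilon w(s)+\xi_i(s))},$$
where clip is the projection onto $[0,J]$. By the choice of $\lambda$, each atom is a $K$-Lipschitz function of $s$.

A belt with bit $\theta$ carries the probability kernel
$$Y=\frac{\delta_0+\delta_J}4+\frac1{8J}\sum_{a=1}^Q\Big(u_aX_a^{\theta}+v_a\widetilde X_a^{1-\theta}\Big),$$
where the $2Q$ copies of $X$ use independent perturbations. It has $8QJ+2\le m$ components. Let $T$ be the average of $B$ independent such kernels, one on each belt. Then $T\in\mathcal F_M$, and its weights are not random. Outside $\Omega$, $T(\cdot\mid s)$ is one fixed distribution.

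**The mean.** Suppose $w(s)>0$. Then some term of $\xi_i(s)$ has $\pi(x-z)=1$, so $\xi_i(s)$ is uniform modulo $1$. Thus $\mathbb EX^\epsilon(\cdot\mid s)$ is Lebesgue measure on $(0,J)$, and its mass at $J$ is
$$J+\mathbb E\lfloor\epsilon w+\xi_0\rfloor=J+\epsilon w+\mathbb E\xi_0-\tfrac12 .$$
Since the total mass is fixed,
$$\mathbb E_{\theta=1}Y(\cdot\mid s)-\mathbb E_{\theta=0}Y(\cdot\mid s)=\frac{\kappa\,w(s)}{8J}(\delta_J-\delta_0).\tag{1}$$
This also holds when $w(s)=0$. The next lemma, which is the heart of the argument, shows that the sample detects little beyond this small change.

**Lemma 4.** The construction satisfies condition 2 of Lemma 2.

**Theorem 1.** For all $N\ge2$ and $M\ge1$,
$$\Delta^*(N,M)\ge\frac{c\,\rho}{\log^4(2m)} .$$
This holds even if the learner is told the weights $g$.

*Proof.* We may replace $M$ by $\bar M$. First suppose $m\ge m_0$. For fixed $\theta$, the mean $\int y\,Y(dy\mid s_0)$ ranges over an interval of length at most $2^d$. By (1), its two expectations differ by $\kappa j/8$. Since $\kappa j/8-2^{d+1}\ge\kappa j/16$, condition 1 of Lemma 2 holds with $\alpha=\lambda\kappa j/16$. Also $BJ\ge cM/Q$ and $J\ge cm/Q$, so
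$$\alpha\ge c\,\rho\,Q^{-3-1/d-1/(d+2)}\ge c\rho/Q^4 .$$
Lemmas 2 and 4 give the result.

Now suppose $m<m_0$, and put $M'=\lfloor(N/m_0^{d-1})^{1/2}\rfloor$. If $M<m_0$ or $M'<m_0$, then $M$ is bounded and $\rho\le CN^{-1/d}$. Claim 1 with one component then suffices. Otherwise $M>M'\ge m_0$, and we apply the first case to $\mathcal F_{M'}$. Its value of $m$ lies in $[m_0,4m_0]$ and its rate is at least $cN^{-1/(2d)}\ge c\rho$. ∎

Matching moments to conceal rarely seen atoms is an idea from support-size estimation (Raskhodnikova et al., 2009; Valiant and Valiant, 2011), where Wu and Yang (2019) used Chebyshev polynomials. Here it conceals the motion of atoms, by matching cumulants of random fields.

## 5 Tracking the Components

We next match the lower bound. In this section $\tau$ is the smallest power of two with $N\tau^d\ge100\bar ML$, and $j$ is the largest power of two with $j\le m^{1/(d+2)}$. Put $h=j\tau\le C\rho L^{1/d}$. We may assume that $N$ is large, so that $h\le1$.

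By the Chernoff bound, with probability $1-O(N^{-2})$ every dyadic cube of side $\tau$ contains at least $2\bar ML$ sampled states. In each such cube, call the first $\bar ML$ transitions *scouts* and the next $\bar ML$ *main samples*. We condition on all the states $S$.

For a dyadic cube $\Gamma$ of side at least $\tau$, let $\widehat E_\Gamma$ be the average of $\delta_{S'}$ over the main samples with $S\in\Gamma$. Let $E_\Gamma$ be the average of $T(\cdot\mid S)$ over the same samples.

**Lemma 5 (Tracking Lemma).** Let $M\le\sqrt N$. There are estimates $\widehat D_{\Gamma',\varphi}$, computable in polynomial time, such that the following holds with probability $1-O(N^{-2})$. For every dyadic cube $\Gamma'$ of side at least $h$, with parent $\Gamma$, and every dyadic $t\in[h,1]$,
$$\sum_{\varphi\in\Phi_t}\big|\widehat D_{\Gamma',\varphi}-(E_{\Gamma'}-E_\Gamma)\varphi\big|\le Ch .$$
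For $\Gamma'=\mathcal S$ we read $E_\Gamma=0$.

Intuitively, we subtract from $\varphi$ a function that is flat around every observed component. The weights do not depend on the state, so this barely changes the difference between neighboring cubes. What remains is small unless many components are crowded together.

**Lemma 6.** Let $M>\sqrt N$. With probability $1-O(N^{-2})$, we have $\sum_{\varphi\in\Phi_t}|(\widehat E_\Gamma-E_\Gamma)\varphi|\le Ch$ for all dyadic cubes $\Gamma$ of side $h$ and all dyadic $t\in[h,1]$.

**Theorem 2.** For fixed $d$ there is an estimator, computable in time polynomial in $N$, with
$$\sup_{T\in\mathcal F_M}\mathbb E\,\Delta(\widehat T,T)\le C\rho\log^{5/2}N .$$

*Proof.* Fix a dyadic cube $\Gamma$ of side $h$. If $M\le\sqrt N$, let $\widehat\mu_\varphi$ be the sum of $\widehat D_{\Gamma',\varphi}$ over the dyadic cubes $\Gamma'\supseteq\Gamma$. Otherwise let $\widehat\mu_\varphi=\widehat E_\Gamma\varphi$. There are $O(L)$ such cubes and $O(L)$ scales $t$, so Lemmas 5 and 6 give
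$$\sum_{h\le t\le1}\sum_{\varphi\in\Phi_t}|\widehat\mu_\varphi-E_\Gamma\varphi|\le ChL^2 .$$
Let $\mu_\Gamma$ minimize $\sum_t\sum_\varphi|\widehat\mu_\varphi-\mu\varphi|$ over probability measures $\mu$. Each tent equals its multilinear interpolant on $h\mathbb Z^d$. It therefore suffices to search over measures on that grid, which is a linear program.

The triangle inequality and Lemma 1 give $W(\mu_\Gamma,E_\Gamma)\le ChL^2$. Also $W(E_\Gamma,T(\cdot\mid s))\le Kh$ for $s\in\Gamma$. Setting $\widehat T(\cdot\mid s)=\mu_\Gamma$ on $\Gamma$ gives accuracy $ChL^2\le C\rho L^{5/2}$. The failure events add $O(N^{-2})$ to the expectation. ∎

Mixtures of nonparametric regressions have been studied for a fixed number of noisy components. Huang et al. (2013) assume that the curves cross transversally. Aragam and Yang (2023) prove uniform consistency given distinct weights and a point where the curves are separated. Those works recover individual components, whereas we estimate only the kernel and need no separation. Bénézet et al. (2024) bound the expected error of local averaging at a fixed state by $CN^{-1/(2d)}$, with an extra logarithm when $d=2$. Theorem 2 improves this by a power of $N$ when $M\le N^{1/2-\varepsilon}$ and $d\ge3$, and when $M\le N^{1/3-\varepsilon}$ and $d=2$.

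## 6 Value Error with Learned Models

Fix $\gamma\in(0,1)$ with $\gamma K<1$, and let $R$ be a known 1-Lipschitz reward. The value function solves $V_T=R+\gamma TV_T$. Theorem 2 of Asadi et al. (2018) bounds the value error of a $\Delta$-accurate Lipschitz model by
$$\frac{\gamma\Delta}{(1-\gamma)(1-\gamma K)}.\tag{2}$$
We ask whether any method, with or without a model, can beat (2) evaluated at the best attainable $\Delta$. Put
$$\rho_V=\min\Big\{\big(M^{2-2/(d+2)}/N\big)^{1/d},\ N^{-1/(d+2)}\Big\}.$$

**Theorem 3.** For every 1-Lipschitz $R$, some estimator has
$$\sup_{T\in\mathcal F_M}\mathbb E\|\widehat V-V_T\|_\infty\le C\rho_V\log^{5/2}N .$$
For $R(s)=s_1$, every estimator has
$$\sup_{T\in\mathcal F_M}\mathbb E\,|\widehat V(s_0)-V_T(s_0)|\ge c\rho_V/\log^4(2M).$$

*Proof.* The function $V_T=\sum_n\gamma^nT^nR$ is $(1-\gamma K)^{-1}$-Lipschitz. Subtracting the two Bellman equations gives, for any kernel $\widehat T$,
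$$\|V_{\widehat T}-V_T\|_\infty\le\frac\gamma{1-\gamma}\|(\widehat T-T)V_T\|_\infty .$$
If $M\le N^{1/(d+1)}$, then $\rho_V=\rho$ and Theorem 2 applies. Otherwise let $\widehat T$ be the empirical next-state distribution on cubes of side $r\asymp(L/N)^{1/(d+2)}$. With probability $1-O(N^{-2})$ each cube holds at least $Nr^d/2$ samples. Hoeffding's inequality for the fixed function $V_T$ then bounds the right side by $C(r+\sqrt{L/(Nr^d)})\le Cr$, again with probability $1-O(N^{-2})$.

For the lower bound we may decrease $M$ to at most $\lfloor N^{1/(d+1)}\rfloor$, which changes $\rho_V$ by a constant factor at most. Then $m=M$. If $M\ge m_0$, use the construction of Section 4, which has one belt. If $M<m_0$, use the construction of Claim 1 with one component. In either case the kernel is a fixed distribution at all states of the belt, so
$$V_T(s_0)=\text{constant}+\gamma\int s'_1\,T(ds'\mid s_0).$$
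The values under the two bits are thus separated by $\gamma\alpha$. Every test of the bit errs with probability at least $1/4$, so the expected error is at least $\gamma\alpha/8$. ∎

For $M\le N^{1/(d+1)}$, learning in the Wasserstein metric and applying (2) is therefore optimal in $N$ and $M$, up to logarithms. At that threshold, value estimation is already as hard as Lipschitz regression with noise (Stone, 1982). For $d\ge3$ and $M\ge N^{1/(d+1)+\varepsilon}$, the guarantee (2) loses a power of $N$ however the model is trained.

## 7 Conclusion

We found the best accuracy with which a Lipschitz model class can be learned, and hence the best guarantees that bounds of the form (2) can give. Hidden labels make the sample cost superlinear in the number of components. A logarithmic gap remains, and we did not optimize the dependence on $K$, $\gamma$ or $d$. Our lower bound concerns randomly drawn states and does not cover a learner that chooses where to sample.

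## References

- Aragam, B. and Yang, R. Uniform consistency in nonparametric mixture models. *Annals of Statistics*, 2023.
- Asadi, K., Misra, D., and Littman, M. L. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.
- Bauer, B., Devroye, L., Kohler, M., Krzyżak, A., and Walk, H. Nonparametric estimation of a function from noiseless observations at random points. *Journal of Multivariate Analysis*, 2017.
- Bénézet, C., Cheng, Z., and Jaimungal, S. Learning conditional distributions on continuous spaces. arXiv:2406.09375, 2024.
- Huang, M., Li, R., and Wang, S. Nonparametric mixture of regression models. *JASA*, 2013.
- Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.
- Stone, C. J. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.
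- Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Valiant, G. and Valiant, P. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
- Weed, J. and Bach, F. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.
- Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## Appendix

### Proof of Lemma 1

Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and let $I_t\psi$ be its piecewise multilinear interpolant on $t\mathbb Z^d$. Then $\|\psi-I_t\psi\|_\infty\le t$. For $t<1$, the function $I_t\psi-I_{2t}\psi$ has nodal values at most $2t$ in absolute value. So it is a combination of $\Phi_t$ with coefficients bounded by $2d$. The same holds for $I_1\psi$ and $\Phi_1$. Telescoping down to $I_h\psi$ proves the lemma. ∎

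### Proof of Lemma 2

Let $o_b$ be the center of cube $b$. Define $\psi_b(y)$ by clipping $(y-o_b)_1$ to absolute value at most $(\ell-\|y-o_b\|)_+$. It is 1-Lipschitz, vanishes off the interior of the cube, and equals $(y-o_b)_1$ on the belt. Every signed sum $\sum_b\pm\psi_b$ is therefore 1-Lipschitz, so
$$\Delta(\widehat T,T)\ge\sum_b\big|\widehat T(\cdot\mid s_0)\psi_b-T(\cdot\mid s_0)\psi_b\big| .$$
By condition 1, the values of $T(\cdot\mid s_0)\psi_b$ under the two bits are separated by a gap of length $\alpha/B$. Comparing the estimate with the midpoint of this gap is a test of $\theta_b$. By condition 2 it errs with probability at least $1/4$. Each term thus has expectation at least $\alpha/(8B)$. ∎

### Proof of Claim 1

Let $\widehat g$ be the empirical label frequencies. Let $\widehat f_i(s)$ be the next state of the nearest sample with label $i$, or any point if there is none. With probability $1-O(N^{-2})$, for every $i$, each dyadic cube of volume at least $10L/(Ng_i)$ contains a sample with label $i$. On this event
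$$\Delta\le C\sum_ig_i\Big(\frac L{Ng_i}\Big)^{1/d}+\|\widehat g-g\|_1\le C(ML/N)^{1/d}+\|\widehat g-g\|_1 .$$
Also $\mathbb E\|\widehat g-g\|_1\le\sqrt{M/N}\le(M/N)^{1/d}$.

For the lower bound, put $r=(M/N)^{1/d}/32$ and take $M$ belts of length $2r$. They fit because $M^2\le N$. Use equal weights and
$$f_b(s)=o_b+\theta_b\min\{K,1\}(r-\|s-s_0\|)_+e_1 .$$
The bit $\theta_b$ affects the data only if label $b$ occurs within distance $r$ of $s_0$. This has probability at most $N(2r)^d/M<1/2$. Lemma 2 applies with $\alpha=\min\{K,1\}r$. ∎

### Proof of Lemma 3

Let $p(x)=\prod_a(x-u_a)$ be the monic Chebyshev polynomial of degree $Q$ on $[0,1]$. Its roots lie in $(0,1)$ and sum to $Q/2$. It takes the values $\pm\|p\|_\infty$ alternately at $Q+1$ points of $[0,1]$.

For a polynomial $f$ of degree at most $Q$, put $\Lambda f(x)=(f(x)-f(0))/x$. Markov's inequality for polynomials on $[0,1]$ gives $\|\Lambda f\|_\infty\le\|f'\|_\infty\le2Q^2\|f\|_\infty$. Set $\varepsilon=1/(4Q^2)$ and
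$$\widetilde p=\sum_{k=0}^Q\frac{\varepsilon^k}{k!}\Lambda^kp .$$
Then $\|\widetilde p-p\|_\infty\le(e^{1/2}-1)\|p\|_\infty<\|p\|_\infty$. So the monic polynomial $\widetilde p$ also alternates in sign, and it has $Q$ roots $v_a\in(0,1)$.

By construction, $\widetilde p$ is the polynomial part of $p(x)e^{\varepsilon/x}$. Hence $\widetilde p(x)/p(x)=e^{\varepsilon/x}(1+O(x^{-Q-1}))$ as $x\to\infty$. Taking logarithms,
$$\sum_{q\ge1}\frac{\sum_au_a^q-\sum_av_a^q}{q\,x^q}=\frac\varepsilon x+O(x^{-Q-1}).$$
Compare coefficients, and divide all $2Q$ numbers by their sum $Q-\varepsilon$. ∎

### Proof of Lemma 4

Fix the kernels of all other belts.

*Splitting one transition.* The mass of $X^\epsilon(\cdot\mid s)$ at either endpoint is monotone in the perturbations $\xi_i(s)\in[0,2^d]$, so it varies by at most $2^d$. Let $\nu_\theta(\cdot\mid s)$ give each endpoint $y\in\{0,J\}$ the mass
$$\mathbb E_\theta Y(\{y\}\mid s)-\frac{2^d}{8J}\ \ge\ \frac18 .$$
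Then
$$Z(ds,dy)=B^{-1}\mathbf 1_\Omega(s)\,(Y-\nu_\theta)(dy\mid s)\,ds$$
is a nonnegative random measure. Given the perturbations, one transition has law $P_\theta+Z$, where $P_\theta$ is a nonnegative measure that is not random. The total mass $|Z|$ is therefore not random either. By (1), neither $\mathbb EZ$ nor $|Z|$ depends on $\theta$.

Mark each draw according to whether it came from $P_\theta$ or from $Z$. This can only increase total variation. We change the two parts one at a time.

*Changing $P_0$ to $P_1$.* Hold $Z$ fixed. By (1), $N$ times the $\chi^2$-divergence of one marked draw is at most
$$N\cdot\frac{(2j\tau)^d}B\cdot2\cdot\frac{(j/(8J))^2}{1/8}=\frac{(2c_1)^d}4\le\frac18 .$$
By Pinsker's inequality, this step costs at most $1/4$ in total variation.

It remains to change the law of $Z$. We use three properties.

*(a) Mixed moments of $Z$ of order at most $Q$ do not depend on $\theta$.* Take Borel sets $A_1,\dots,A_q$ with $2\le q\le Q$. Let $k_\epsilon$ be the joint cumulant of their masses under $\mathbf 1_\Omega(s)X^\epsilon(dy\mid s)\,ds$. Cumulants of order at least two ignore constants, are multilinear, and add over independent summands. So the joint cumulant of $Z(A_1),\dots,Z(A_q)$ is
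$$(8JB)^{-q}\Big(k_\theta\sum_au_a^q+k_{1-\theta}\sum_av_a^q\Big).$$
By Lemma 3 this does not depend on $\theta$. The means also agree, and cumulants up to order $Q$ determine moments up to order $Q$.

*(b) $Z$ has finite range of dependence.* In the coordinates $(x,y)$, tile space by cubes of side $2^d+3$. Say that two tiles *touch* if their closures meet. Component $i$ of a copy of $X^\epsilon$ always lies in the non-random set $\mathrm{clip}(i+\epsilon w(s)+[0,2^d])$, and $U_{i,z}$ affects it only when $\|x-z\|<1$. Thus each variable $U$ affects $Z$ only on a non-random set of diameter at most $2^d+2$. The restrictions of $Z$ to families of tiles that do not touch one another are therefore independent.

*(c) Tiles have small mass.* At each state, a copy of $X^\epsilon$ has $O_d(1)$ atoms in $(0,J)$ within any one tile. Also $Y-\nu_\theta$ has mass at most $2^{d+1}/(8J)$ at each endpoint. So in every realization, the tiles touching a given tile have total $Z$-mass $O_d(\tau^d/(BJ))=O_d(c_1^d/N)$. For small $c_1$ this is at most $e^{-2}/N$. In addition,
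$$N|Z|\le N(6j\tau)^d/B=(6c_1)^dj^dJ\le m^2 .$$

*Changing the law of $Z$.* Join two draws from $Z$ if their tiles touch. Call the sample *good* if every connected cluster has at most $Q$ draws. A bad sample contains a tree on $Q+1$ draws. By (c) and Cayley's formula, this has probability at most
$$\binom N{Q+1}(Q+1)^{Q-1}|Z|\Big(\frac{e^{-2}}N\Big)^Q\le e^{1-Q}m^2\le\frac em\le\frac14 .$$

Given which $n$ draws are marked $Z$, their joint law is $\mathbb EZ^{\otimes n}/|Z|^n$, independently of the other draws. Take Borel sets $A_1,\dots,A_n$ inside tiles that form a good configuration. By (b), $\mathbb E\prod_lZ(A_l)$ factors over the clusters. By (a), no factor depends on $\theta$. The two laws of the marked sample therefore agree exactly on the good event, so this step also costs at most $1/4$. ∎

### Proof of Lemma 5

We first record a concentration bound. Suppose that for each $\varphi\in\Phi_t$ we average $n$ independent terms, one for each main sample in a cube $\Gamma$. Suppose the terms are bounded by $a_\varphi$ and vanish when $\varphi(S')=0$. Put $p_\varphi=E_\Gamma\{\varphi>0\}$, so that $\sum_\varphi p_\varphi\le2^d$, and call $\varphi$ *occupied* if $p_\varphi>0$.

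By Bernstein's inequality, with probability $1-N^{-4}$ the average is within $Ca_\varphi(\sqrt{p_\varphi L/n}+L/n)$ of its mean. Unoccupied tents have no error. If at most $Cn/L$ tents are occupied, Cauchy–Schwarz bounds the sum of the deviations by
$$C\Big(\frac Ln\sum_{\varphi\text{ occupied}}a_\varphi^2\Big)^{1/2}.\tag{3}$$
There are $O(N^2)$ pairs of a cube and a tent, so all uses of (3) below hold together with probability $1-O(N^{-2})$.

Let $\Gamma$ have side $r$. It holds $n=ML(r/\tau)^d$ main samples.

**Narrow tents, $t\le r$.** Use $\widehat D=(\widehat E_{\Gamma'}-\widehat E_\Gamma)\varphi$. Each set $f_i(\Gamma)$ has diameter at most $Kr$, so at most $CM(r/t)^d\le Cn/L$ tents are occupied. Taking $a_\varphi=Ct$ in (3) gives total error $Ct(\tau/t)^{d/2}\le C\tau$. The same computation with $r=1$ handles $\Gamma'=\mathcal S$.

**Wide tents, $t>r$.** Here $r\ge2h$. We proceed in five steps.

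*Step 1: neighboring cubes.* Divide $\Gamma$ into $(2j)^d$ subcubes of side $r/(2j)\ge\tau$. Join each subcube of $\Gamma'$ to its translate in each of the $2^d$ children of $\Gamma$, by a lattice path that changes the coordinates in order. Give each path weight $(2j)^{-d}$. Let $\omega_e$ be the total weight on the directed edge $e=(z,z')$ between adjacent subcubes. Then
$$E_{\Gamma'}-E_\Gamma=\sum_e\omega_e(E_z-E_{z'}),\qquad 0\le\omega_e\le j^{1-d},\qquad\sum_e\omega_e\le dj.\tag{4}$$
The bounds hold because each edge lies on at most $j$ paths per child, and each path has at most $dj$ edges.

*Step 2: crowded bins.* Fix $\varphi$. Call component $i$ *active* if $\varphi\circ f_i$ is not identically zero on $\Gamma$, and let $M_\varphi$ count the active components. Since $t>r$, each component is active for $O(1)$ tents. Hence $\sum_\varphi M_\varphi\le CM$.

Put $\eta=Kr/j$. For $e=(z,z')$, let $A_e$ be the union of the intervals of radius $\eta$ around the values $\varphi(S')$ of the scouts in $z$. Divide $[0,\infty)$ into bins of length $8Kr$. Call a bin *crowded* if some $A_e$ covers more than half of it.

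The inactive components together cover length at most $\eta\le Kr$ of a bin. One active component contributes length at most $3\eta$ to $A_e$. So more than $j$ active components contribute to each crowded bin. Over all edges, the contributions of one component lie in an interval of length $3Kr$, which meets at most two bins. There are therefore at most $2M_\varphi/j$ crowded bins.

*Step 3: the estimate.* Define three continuous functions on $[0,\infty)$, all vanishing at $0$.

- $G(v)$ is the length of the part of $[0,v]$ that lies in crowded bins.
- $H_e$ has slope $0$ on crowded bins and on $A_e$. On the rest of each uncrowded bin $I$, it has slope $|I|/|I\setminus A_e|\le2$.
- $F_e(v)=v-G(v)-H_e(v)$.

The function $F_e$ is 1-Lipschitz and vanishes at the ends of every bin. Hence
$$|F_e|\le8Kr,\qquad 0\le G\circ\varphi\le\min\{t,\ 16KrM_\varphi/j\}.$$
These functions are computed from the scouts alone. Set
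$$\widehat D=(\widehat E_{\Gamma'}-\widehat E_\Gamma)(G\circ\varphi)+\sum_e\omega_e(\widehat E_z-\widehat E_{z'})(F_e\circ\varphi).$$
The sum $F_e+H_e$ does not depend on $e$. So by (4), conditionally on the scouts,
$$(E_{\Gamma'}-E_\Gamma)\varphi-\mathbb E\widehat D=\sum_e\omega_e(E_z-E_{z'})(H_e\circ\varphi).\tag{5}$$

*Step 4: bias.* Suppose component $i$ produced a scout in $z$. The set $z\cup z'$ has diameter $r/j$, so $\varphi(f_i(z\cup z'))$ lies in one interval of $A_e$, where $H_e$ is constant. The component has the same weight $g_i$ in both cubes, so it contributes nothing to the term $e$ of (5). Inactive components also contribute nothing. Any other component contributes at most $2\eta g_i\omega_e$ in absolute value.

Each subcube has $ML(r/(2h))^d$ scouts. With probability $1-O(N^{-2})$, simultaneously over all cubes, every component with $g_i\ge10(2h/r)^d/M$ produces a scout in every subcube. The other components have total weight at most $10(2h/r)^d$, and each is active for $O(1)$ tents. By (4), the absolute biases sum over $\Phi_t$ to at most $Cr(h/r)^d\le Ch$.

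*Step 5: fluctuation.* Each subcube holds $n/(2j)^d$ main samples and meets $O(1)$ edges. So $\widehat D$ is an average of the kind covered by (3), with
$$a_\varphi=C\big(\min\{t,\sigma M_\varphi\}+jr\big),\qquad\sigma=r/j .$$
At most $CM\le Cn/L$ tents are occupied. From $\sum_\varphi M_\varphi\le CM$ and $|\Phi_t|\le Ct^{-d}$ we get
$$\sum_\varphi\min\{t,\sigma M_\varphi\}^2\le C\min\{\sigma^2M^2,\ t\sigma M,\ t^{2-d}\}.$$
Take the geometric mean of the last two terms with weights $\frac{d-2}{d-1}$ and $\frac1{d-1}$. Since $\sigma^d\ge\tau^d\ge M/N$, it is
$$(\sigma M)^{\frac{d-2}{d-1}}=\sigma^2M(\sigma^dM)^{-\frac1{d-1}}\le\sigma^2M(N/M^2)^{\frac1{d-1}} .$$
The minimum is therefore at most $\sigma^2Mm$. Using $m\le(2j)^{d+2}$ and $d\ge2$,
$$\sum_{\varphi\text{ occupied}}a_\varphi^2\le C(\sigma^2Mm+Mj^2r^2)\le CMr^2j^d .$$
By (3), the fluctuations sum to at most $Cr(j\tau/r)^{d/2}=Cr(h/r)^{d/2}\le Ch$. ∎

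### Proof of Lemma 6

Here $m\le4$, so $j=1$ and $h=\tau$. A cube of side $h$ holds $n=\bar ML$ main samples. Since $\bar M\tau^d\ge1$, we have $|\Phi_t|\le Ct^{-d}\le C\bar M(\tau/t)^d\le Cn/L$. The bound (3), which does not depend on the number of components, applies with $a_\varphi=t$. It gives $Ct(\tau/t)^{d/2}\le Ch$. ∎
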